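\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ov}{\operatorname{ov}}

\title{Covariance Regression with Sparse Predictors and One Unknown Projection:\\ Exact Minimax Limits at the Critical Signal Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for covariate-assisted principal regression with sparse high-dimensional predictors treat the projection of the outcome as known. This paper computes the price of estimating it. We consider a $p$-dimensional Gaussian outcome in which the variance of one unknown projection is log-linear in $s$ of $q$ predictors. The rest of the covariance is unknown but common to all subjects. The predictors are i.i.d., standardized, and either bounded or Gaussian. With $T_i$ observations from subject $i$ and $M$ in total, we assume $s,q/s\to\infty$, $s\log(q/s)/p\to\rho\in(0,\infty)$, $p\max_iT_i/M\to0$, and $\|\beta\|^2=\ell p/M$ for a fixed $\ell$. Let $F(x)=(x-1/x)/4-(\log x)/2$ for $x\ge1$, and $F(x)=0$ otherwise. If $F(\ell)<\rho$, then asymptotically and in the worst case, no estimator of $\beta$ improves on zero, no estimator of the projection is correlated with it, and no test of one coefficient has nontrivial power at distance $M^{-1/2}$. If $F(\ell)>\rho$, let $\ell_e>1$ solve $F(\ell_e)=F(\ell)-\rho$. The minimax squared error for $\beta$, in probability, is then $(\ell-\ell_e+o(1))p/M$, and the minimax squared correlation for the projection is $1-1/\ell_e$. The best test has efficiency $(1-1/\ell_e)^2$ relative to a known projection. The upper bounds use a penalized integrated likelihood and require exhaustive search.
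\end{abstract}

\section{Introduction}

This paper asks how well a covariance regression can be fitted when both the projection and the relevant predictors must be found from the data. Subject $i=1,\dots,n$ supplies predictors $x_i\in\R^q$ and, given the predictors, independent observations $y_{it}\sim N(0,\Sigma_i)$ in $\R^p$, $t=1,\dots,T_i$. Let $X$ be the $n\times q$ design matrix and let $Y$ collect the outcomes. Put $S_i=T_i^{-1}\sum_ty_{it}y_{it}^\top$ and $M=\sum_iT_i$. The covariate-assisted principal regression model \cite{zhao21a} is
\begin{equation}\label{model}
\log(\gamma^\top\Sigma_i\gamma)=\beta_0+x_i^\top\beta .
\end{equation}
In neuroimaging, $\gamma$ describes a brain network and $\beta$ describes how its activity varies across subjects. Neither is known in advance.

He, Zou and Zhao \cite{hzz} studied \eqref{model} when $q>n$ and $\beta$ has at most $s$ nonzero entries. Given the true $\gamma$, their Theorem 2 bounds the squared error of a penalized estimator by a multiple of $s\log q/M$. Their Theorem 5, also for known $\gamma$, gives asymptotic normality of a coefficient estimate. Its variance is $2/M$ for independent standardized predictors. They remark that this property carries over to an estimated $\gamma$, and leave open the case in which $p$ and $q$ are both large. A large $p$ with low-dimensional predictors was treated in \cite{zhao21b}.

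Each of the two difficulties is well understood in simpler models. For sparse linear regression, the sharp minimax constant is known \cite{su,guo}. All-or-nothing transitions occur there and in generalized linear models when the information in the sample matches the entropy of the support \cite{rxz,lbm}. For an unknown direction, the transition of Baik, Ben Arous and P\'ech\'e \cite{bbp} and the Bayes risk of spiked matrix models \cite{lm} are known. Exact results for spiked tensors \cite{bmm,jlm} concern additive Gaussian noise and a prescribed product or spherical prior. We know of no earlier exact minimax result for \eqref{model} with unknown $\gamma$.

We work with the version of \eqref{model} in which one component varies across subjects:
\begin{equation}\label{one}
\Sigma_i=\Sigma_0+\bigl(e^{x_i^\top\beta}-1\bigr)\frac{\Sigma_0\gamma\gamma^\top\Sigma_0}{\gamma^\top\Sigma_0\gamma}.
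\end{equation}
Here $\Sigma_0$ is an unknown positive definite matrix, and \eqref{model} holds with $\beta_0=\log(\gamma^\top\Sigma_0\gamma)$. Our lower bounds use only $\Sigma_0=I$, where all $\Sigma_i$ share their eigenvectors, as assumed in \cite{hzz}. Our upper bounds allow every $\Sigma_0$.

The contributions are as follows. All three concern \eqref{one} with i.i.d.\ standardized predictors, bounded or Gaussian, in the regime $s,q/s\to\infty$, $s\log(q/s)/p\to\rho\in(0,\infty)$, $p\max_iT_i=o(M)$ and $M\|\beta\|^2/p=\ell$.
\begin{itemize}
\item \textbf{A sharp threshold.} The projection can be recovered better than by chance when $\ell$ exceeds an explicit $\ell_*$, and in the worst case it cannot when $\ell<\ell_*$. The threshold exceeds the sum of the thresholds for an unknown projection alone and for an unknown support alone.
\item \textbf{Exact minimax curves.} For every fixed $\ell\ne\ell_*$, we find the limiting minimax error of $\beta$ and the limiting minimax accuracy of $\gamma$. One procedure attains both to any fixed precision.
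\item \textbf{Exact local power.} For every fixed $\ell\neq\ell_*$, we find the best worst-case power for testing one coefficient. It shows that the variance $2/M$ cannot be attained uniformly in this regime.
\end{itemize}

Section \ref{s:est} treats estimation and Section \ref{s:inf} treats inference. Section \ref{s:num} evaluates the limits numerically, and Section \ref{s:disc} discusses their scope. The proofs are in the Appendix.

\section{Estimation}\label{s:est}

\subsection{Method}

The procedure integrates a linearized likelihood over the projection and then selects predictors by a complexity penalty of the kind used in Gaussian model selection \cite{bm}. Write $dg$ for the uniform probability measure on the unit sphere of $\R^p$. Put
\[
H=\frac1M\sum_iT_iS_i,\qquad \tau=\frac{p\max_iT_i}{M},\qquad K=\tau^{-1/8},\qquad \psi_K(x)=\max\{-K,\min(x,K)\}.
\]
The tuning constants are a radius $R$, a small $\delta>0$ and a large $\kappa$.

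\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item For each unit vector $g$, define $\hat\phi(g)\in\R^n$ by
\[
\hat\phi(g)_i=\sqrt{T_i/M}\;\psi_K\Bigl(\sqrt{T_i/2}\,\bigl(g^\top H^{-1/2}S_iH^{-1/2}g-1\bigr)\Bigr).
\]
\item For $b\in\R^q$, define
\[
\mathcal L_{\hat\phi}(g,b)=\exp\Bigl\{\sqrt{p/2}\,\hat\phi(g)^\top Xb-\frac p4\|b\|^2\|\hat\phi(g)\|^2\Bigr\},\qquad Z(b)=\int\mathcal L_{\hat\phi}(g,b)\,dg .
\]
\item Over $\mathcal B=\{b\in(\delta/\sqrt s)\mathbb Z^q:\|b\|_0\le s,\ \|b\|\le R\}$, let $\hat b$ maximize
\[
\mathcal C(b)=\log Z(b)-(1+\delta)\|b\|_0\log(q/s)-\delta p\|b\|^2 .
\]
\item Draw $\hat g$ from the density proportional to $\mathcal L_{\hat\phi}(g,\kappa\hat b)$. Output $\hat\beta=\sqrt{p/M}\,\hat b$ and $\hat\gamma=H^{-1/2}\hat g$.
\end{enumerate}

\subsection{Asymptotic properties}

All limits are taken as $n\to\infty$, under the following conditions.
\begin{itemize}
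\item[(C1)] (Predictors) The entries of $X$ are i.i.d.\ from a fixed law $\nu$ with mean zero and variance one. Either $\nu$ has bounded support or it is standard normal.
\item[(C2)] (Dimensions) $s\to\infty$, $q/s\to\infty$, and $s\log(q/s)/p\to\rho\in(0,\infty)$.
\item[(C3)] (Sample size) $\tau=p\max_iT_i/M\to0$.
\end{itemize}
Condition (C1) covers bounded designs, as in the theory of \cite{hzz}, and the Gaussian design of its simulations. Condition (C2) makes the two sources of difficulty comparable. It implies $p\to\infty$ and $s=o(p)$. For equal $T_i$, (C3) says that $p=o(n)$. It allows $T_i=1$ as well as $T_i>p$.

For fixed $\ell>0$, let
\[
\Theta(\ell)=\bigl\{(\Sigma_0,\gamma,\beta):\ \Sigma_0\succ0,\ \gamma\ne0,\ \|\beta\|_0\le s,\ \|\beta\|^2=\ell p/M\bigr\}.
\]
Performance is measured by
\[
\err(\hat\beta)=\frac Mp\|\hat\beta-\beta\|^2,\qquad
\ov(\hat\gamma)=\frac{(\hat\gamma^\top\Sigma_0\gamma)^2}{(\hat\gamma^\top\Sigma_0\hat\gamma)(\gamma^\top\Sigma_0\gamma)} .
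\]
The second quantity is the squared correlation of $\hat\gamma^\top y$ and $\gamma^\top y$ at baseline. The zero estimator has $\err=\ell$. Define
\[
F(x)=\frac14\Bigl(x-\frac1x\Bigr)-\frac12\log x\quad(x\ge1),\qquad F(x)=0\quad(x\le1).
\]
Since $F'(x)=(1-1/x)^2/4$ for $x\ge1$, the function $F$ is convex and nondecreasing. Let $\ell_*>1$ solve $F(\ell_*)=\rho$. Define the \emph{effective strength} $\ell_e$ and the number $m$ by
\[
\begin{cases}
\ell_e=0,\quad m=0, & \text{if }\ell<\ell_*,\\
F(\ell_e)=F(\ell)-\rho,\quad m=1-1/\ell_e, & \text{if }\ell>\ell_* .
\end{cases}
\]

\begin{thm}[Lower bound]\label{t:low}
Assume model \eqref{one} and (C1)--(C3). Fix $\ell\ne\ell_*$ and $\epsilon>0$. Every sequence of possibly randomized estimators satisfies
\[
\inf_{\Theta(\ell)}P\bigl\{\err(\hat\beta)\le\ell-\ell_e-\epsilon\ \text{ or }\ \ov(\hat\gamma)\ge m+\epsilon\bigr\}\to0 .
\]
This remains true if $\Sigma_0=I$ is known.
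\end{thm}

\begin{thm}[Upper bound]\label{t:up}
Assume model \eqref{one} and (C1)--(C3). Fix $\ell\ne\ell_*$, $R\ge\sqrt\ell$ and $\epsilon>0$. If $\kappa$ is a sufficiently large constant and $\delta$ is then a sufficiently small constant, Algorithm 1 satisfies
\[
\inf_{\Theta(\ell)}P\bigl\{\err(\hat\beta)\le\ell-\ell_e+\epsilon\ \text{ and }\ \ov(\hat\gamma)\ge m-\epsilon\bigr\}\to1 .
\]
\end{thm}

We summarize such a pair of statements by saying that the minimax error is $\ell-\ell_e$ and the minimax overlap is $m$.

The formula has a simple reading. A known coefficient vector of strength $x$ has integrated log-likelihood about $pF(x)$, while naming $s$ predictors costs about $\rho p$. A signal can place strength $\ell_1$ on one predictor and spread the remainder over the others. The remainder stays hidden as long as $F(\ell)-F(\ell_1)<\rho$, and a hidden part gives no help in locating $\gamma$. Theorem \ref{t:up} shows that no other arrangement of the coefficients is harder.

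The next result gives two benchmarks, which are the analogues of the classical results cited in the Introduction.

\begin{prop}\label{p:bench}
Assume model \eqref{one} and (C1)--(C3), with $\Sigma_0=I$ known.
\begin{enumerate}
\item[(1)] If $\gamma$ is known, the minimax error over $\Theta(\ell)$ is $\min(\ell,4\rho)$.
\item[(2)] If $\beta$ is known and $\ell\ne1$, the minimax overlap over $\Theta(\ell)$ is $(1-1/\ell)_+$.
\end{enumerate}
\end{prop}

Thus the two separate thresholds are $4\rho$ and $1$. Since $F(x)<(x-1)/4$ for $x>1$, the joint threshold satisfies $\ell_*>1+4\rho$. Expanding $F$ gives
\[
\ell_*-1\sim(12\rho)^{1/3}\quad(\rho\to0),\qquad \ell_*=4\rho+2\log(4\rho)+o(1)\quad(\rho\to\infty).
\]
As $\ell$ grows, the minimax error rises to $\ell_*$ and drops by exactly one at the threshold. It then decreases strictly to $4\rho$, because $d\ell_e/d\ell=F'(\ell)/F'(\ell_e)>1$ and $F'\to1/4$. An unknown projection therefore has a positive cost at every finite $\ell>4\rho$. At $\ell=1$ the ratio of the two minimax errors is unbounded as $\rho\to0$. Hence the bound of order $s\log q/M$ cannot extend to unknown $\gamma$ with a constant free of $p$, already when $q=s^2$.

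\subsection{Extension}

When all effects have the same size, the transition is abrupt. Let $\Theta_=(\ell)\subset\Theta(\ell)$ consist of the parameters for which $\beta$ has exactly $s$ nonzero entries, all of the same magnitude.

\begin{prop}\label{p:flat}
Assume model \eqref{one} and (C1)--(C3). If $\ell<\ell_*$, Theorem \ref{t:low} holds over $\Theta_=(\ell)$. If $\ell>\ell_*$ and $\epsilon>0$, choose $R$, $\kappa$ and $\delta$ in the manner of Theorem \ref{t:up}. With probability tending to one uniformly over $\Theta_=(\ell)$, Algorithm 1 then has $\err(\hat\beta)\le\epsilon$ and $\ov(\hat\gamma)\ge1-1/\ell-\epsilon$, and it makes at most $\epsilon s$ selection errors.
\end{prop}

\section{Inference}\label{s:inf}

\subsection{Method}

Consider one further predictor, with column $\xi\in\R^n$ drawn from $\nu^{\otimes n}$ independently of $X$. Replace $x_i^\top\beta$ in \eqref{one} by $x_i^\top\beta+\beta_+\xi_i$. We test $\beta_+=0$ against $\beta_+=h/\sqrt M$ for a fixed $h>0$, with nuisance parameter in $\Theta(\ell)$. A sequence of tests has level $\alpha\in(0,1)$ if the upper limit of its largest null rejection probability over $\Theta(\ell)$ is at most $\alpha$.

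Run Algorithm 1 without the column $\xi$, and reject when
\begin{equation}\label{test}
V=\ip{\hat\phi(\hat g)}{\xi}>z_\alpha=\Phi^{-1}(1-\alpha).
\end{equation}
As in conditional randomization tests \cite{cfjl}, calibration rests on the independence of $\xi$ from everything else under the null hypothesis.

\subsection{Asymptotic properties}

\begin{thm}\label{t:test}
Assume the model above and (C1)--(C3). Fix $\ell\ne\ell_*$.
\begin{enumerate}
\item[(1)] Every sequence of tests of level $\alpha$ satisfies
\[
\limsup_n\ \inf_{\Theta(\ell)}P_{\beta_+=h/\sqrt M}(\text{reject})\le\Phi\bigl(hm/\sqrt2-z_\alpha\bigr),
\]
even if $\Sigma_0=I$ is known. If $\beta$ is also known and $\ell\neq1$, the bound holds with $(1-1/\ell)_+$ in place of $m$.
\item[(2)] With $\epsilon$ and the tuning constants as in Theorem \ref{t:up}, the test \eqref{test} has level $\alpha$ and
\[
\liminf_n\ \inf_{\Theta(\ell)}P_{\beta_+=h/\sqrt M}(V>z_\alpha)\ge\Phi\bigl(h(m-\epsilon)/\sqrt2-z_\alpha\bigr).
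\]
\end{enumerate}
\end{thm}

With known $\gamma$ and $\Sigma_0$, expansion \eqref{lan} below gives the optimal power $\Phi(h/\sqrt2-z_\alpha)$. The relative efficiency is therefore $m^2$.

Suppose that $\sqrt M(\hat\beta_+-\beta_+)$ converges to $N(0,\sigma^2)$ uniformly over $\Theta(\ell)$, both under the null hypothesis and under the alternative. Its Wald test has limiting power $\Phi(h/\sigma-z_\alpha)$, so
\[
\sigma^2\ge2/m^2>2 .
\]
For $\ell<\ell_*$ no such estimator exists. The last sentence of part (1) shows that perfect variable selection would not restore the variance $2/M$. These conclusions concern growing $p$, and do not contradict the remark in \cite{hzz} for fixed $p$.

\section{Numerical illustration}\label{s:num}

Take $\rho=1/4$, so that each difficulty alone has threshold one. Together they give $\ell_*\approx4.04$. The table evaluates the limiting formulas; it is not a simulation.
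\begin{center}
\begin{tabular}{lccccc}
\hline
Signal strength $\ell$ & 2 & 4 & 5 & 8 & 20\\
\hline
Minimax error, $\gamma$ known & 1 & 1 & 1 & 1 & 1\\
Minimax error, $\gamma$ unknown & 2 & 4 & 1.76 & 1.34 & 1.11\\
Minimax overlap $m$ & 0 & 0 & 0.69 & 0.85 & 0.95\\
Test efficiency $m^2$ & 0 & 0 & 0.48 & 0.72 & 0.90\\
\hline
\end{tabular}
\end{center}

\section{Discussion}\label{s:disc}

In model \eqref{one} and under (C1)--(C3), the equation $F(\ell_e)=F(\ell)-\rho$ determines the limits of coefficient estimation, projection estimation and testing. The limits do not depend on the predictor law within (C1), and depend on the series lengths only through $M$. The lower bounds also apply to any larger model containing \eqref{one} with $\Sigma_0=I$.

Several questions remain. The upper bounds assume a single varying component and independent predictors. Algorithm 1 searches over supports, and we make no claim about polynomial-time methods. The boundary $\ell=\ell_*$ is not covered. Finally, when $p$ is comparable to $n$, variation between subjects may reveal $\gamma$ without any use of the predictors, and a different formula should be expected.

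\appendix
\section*{Appendix}
\section{Proofs}

The proofs pass to an auxiliary experiment in which the outcomes are pure noise and the predictors carry the signal. Its Kullback--Leibler divergence from the true experiment is $o(p)$. All statements about it are proved with error probability $e^{-cp}$, so they transfer to the true experiment.

Under $y_{it}\mapsto Ay_{it}$ with $A$ invertible, all matrices $H^{-1/2}S_iH^{-1/2}$ are conjugated by the orthogonal matrix $(AHA^\top)^{-1/2}AH^{1/2}$. Hence $\hat\beta$ and $V$ are unchanged in law, and $\hat\gamma$ becomes $A^{-\top}\hat\gamma$. The model transforms by $(\Sigma_0,\gamma)\mapsto(A\Sigma_0A^\top,A^{-\top}\gamma)$, and the losses are invariant. We may therefore take $\Sigma_0=I$ and $\|\gamma\|=1$ throughout.

Write $\theta=\sqrt{M/p}\,\beta$, so that $\|\theta\|^2=\ell$. Let $P=P_{\gamma,\theta}$ be the law of $(X,Y)$, and let $P_0$ be its law when $\beta=0$. The vector $b_S$ equals $b$ on $S$ and zero elsewhere. All $o(\cdot)$ terms are uniform in the parameters.

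\subsection{The auxiliary experiment}

Define
\[
r_i(g)=\sqrt{T_i/2}\,(g^\top S_ig-1),\qquad \phi(g)_i=\sqrt{T_i/M}\,\psi_K(r_i(g)).
\]

\begin{lem}\label{l:ker}
Let the $y_{it}$ be i.i.d.\ $N(0,I_p)$. There are a deterministic $\eta\to0$ and an event $\mathcal G$, determined by $Y$ and of probability at least $1-3e^{-p}$, on which $\|H-I\|\le\eta$ and
\[
\bigl|\ip{f(g)}{f'(g')}-\ip g{g'}^2\bigr|\le\eta\qquad\text{for all unit }g,g'\text{ and all }f,f'\in\{\phi,\hat\phi\}.
\]
\end{lem}

\begin{proof}
We have $\E r_i(g)r_i(g')=\ip g{g'}^2$ and $\E r_i(g)^4=3+12/T_i\le15$. Thus clipping changes $\E\ip{\phi(g)}{\phi(g')}$ by $O(1/K)$.

Consider the functions $\psi_K(r_i(g))\psi_K(r_i(g'))$ of $(\sqrt{T_i}S_i,\sqrt{T_i})$, indexed by $(g,g')\in\R^{2p}$. Their subgraphs are described by a bounded number of polynomial inequalities of bounded degree. Such a class has VC dimension $O(p)$ \cite[Theorem 2.2]{gj}. Its envelope is $K^2$, and the weights satisfy $\sum_i(T_i/M)^2\le\tau/p$. Symmetrization, the VC entropy bound \cite[Theorem 2.6.7]{vw} and Dudley's inequality give
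\[
\E\sup_{g,g'}\bigl|\ip{\phi(g)}{\phi(g')}-\E\ip{\phi(g)}{\phi(g')}\bigr|\le CK^2\sqrt\tau=C\tau^{1/4}.
\]
By the bounded differences inequality, the supremum exceeds its mean by more than $K^2\sqrt{2\tau}$ with probability at most $e^{-p}$. This proves the claim for $f=f'=\phi$.

With probability at least $1-2e^{-p}$, $\|H-I\|\le C\sqrt{p/M}$ \cite[Theorem 4.6.1]{ver}. Put $a=\|H^{-1/2}g\|^2$ and $\bar g=H^{-1/2}g/\sqrt a$. Both $|a-1|$ and $\|\bar g-g\|$ are then $O(\sqrt{p/M})$. The argument of $\psi_K$ in $\hat\phi(g)_i$ is $a\,r_i(\bar g)+(a-1)\sqrt{T_i/2}$. Since $|\psi_K(ar+d)-\psi_K(r)|\le K|a-1|+|d|$, we get $\|\hat\phi(g)-\phi(\bar g)\|\le CK\sqrt\tau\to0$. The remaining cases follow.
\end{proof}

Let $\Lambda(\mu)=\log\int e^{\mu x}\nu(dx)$ and $\nu_\mu(dx)=e^{\mu x-\Lambda(\mu)}\nu(dx)$. For $|\mu|\le1$, we have $\Lambda(\mu)=\mu^2/2+O(|\mu|^3)$. In the same range, $\nu_\mu$ has mean $\mu+O(\mu^2)$, second moment $1+O(|\mu|)$ and bounded third absolute moment.

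Define the law $Q_{g,b}$ as follows. The $y_{it}$ are i.i.d.\ $N(0,I_p)$. Given $Y$, the $x_{ij}$ are independent with laws $\nu_{\mu_{ij}}$, where $\mu_{ij}=\sqrt{p/2}\,\phi(g)_ib_j$. Write $Q=Q_{\gamma,\theta}$.

For $f\in\{\phi,\hat\phi\}$ and bounded $\|b\|$, the numbers $\bar\mu_{ij}=K\sqrt{pT_i/M}\,|b_j|$ dominate $\sqrt{p/2}\,|f(g)_ib_j|$ and satisfy
\begin{equation}\label{small}
\max_{i,j}\bar\mu_{ij}\le CK\sqrt\tau\to0,\qquad \sum_{i,j}\bar\mu_{ij}^3\le CK^3\sqrt\tau\,p=o(p).
\end{equation}
Consequently,
\begin{equation}\label{norm}
\sum_{i,j}\Lambda\bigl(\sqrt{p/2}\,f(g)_ib_j\bigr)=\frac p4\|b\|^2\|f(g)\|^2+o(p),\qquad \frac{dQ_{g,b}}{dP_0}=e^{o(p)}\mathcal L_\phi(g,b).
\end{equation}
Here $\mathcal L_f$ is defined as in Algorithm 1, and the $o(p)$ terms have deterministic bounds.

\begin{lem}\label{l:kl}
We have $\mathrm{KL}(P\,\|\,Q)=o(p)$. Hence events of $Q$-probability at most $e^{-cp}$, for a fixed $c>0$, have $P$-probability tending to zero. The same holds for joint laws that include a prior on $(\gamma,\theta)$ and additional randomization.
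\end{lem}

\begin{proof}
Let $u_i=x_i^\top\beta$ and $v=\|\beta\|^2$, so that $T_iv\le\ell\tau\to0$. The variable $u_i$ has mean zero, variance $v$ and sub-Gaussian norm $O(\sqrt v)$. Under $P$, we have $T_i\gamma^\top S_i\gamma=e^{u_i}\chi_i$, where $\chi_i\sim\chi^2_{T_i}$ is independent of $X$. Therefore
\[
\E_P\log\frac{dP}{dP_0}=\sum_i\frac{T_i}2\,\E\bigl[(1-e^{-u_i})\gamma^\top S_i\gamma-u_i\bigr]=\frac M2\,\E(e^{u_1}-1-u_1)=\frac{\ell p}4+o(p).
\]
Put $r_i^0=(\chi_i-T_i)/\sqrt{2T_i}$. Then $r_i(\gamma)=r_i^0+\zeta_i$, where $\zeta_i=(e^{u_i}-1)(r_i^0+\sqrt{T_i/2})$ has $L^4$ norm $O(\sqrt{T_iv})$. With $\phi^0_i=\sqrt{T_i/M}\,r_i^0$, it follows that
\begin{equation}\label{phi0}
\E_P\|\phi(\gamma)-\phi^0\|^2\to0,\qquad \E_P\|\phi(\gamma)\|^2\to1 .
\end{equation}

The difference $\psi_K(r_i(\gamma))-\psi_K(r_i^0)$ is bounded in modulus by $|\zeta_i|$. It equals $\zeta_i$ outside an event of probability $O(K^{-2})$. Since $\E u_i\psi_K(r_i^0)=0$, H\"older's inequality gives
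\[
\E\,u_i\psi_K(r_i(\gamma))=\E\,u_i\zeta_i+O(v\sqrt{T_i}/K)=v\sqrt{T_i/2}\,(1+o(1)).
\]
By \eqref{norm} and \eqref{phi0},
\[
\E_P\log\frac{dQ}{dP_0}=\sum_i\sqrt{T_i/2}\,\E\,u_i\psi_K(r_i(\gamma))-\frac{\ell p}4+o(p)=\frac{\ell p}4+o(p).
\]
Subtracting proves the first claim. The others follow from the inequality $P(A)\log(1/Q(A))\le\mathrm{KL}(P\|Q)+\log2$ and the chain rule.
\end{proof}

We say that an event holds \emph{with exponential probability} if its complement has $Q$-probability at most $e^{-cp}$ for some fixed $c>0$ and all large $n$.

\subsection{The integrated likelihood}

For $a\in\R$ and $t\ge0$, define
\[
\Psi(a,t)=\frac12(\bar a-1-\log\bar a)-\frac t4\Bigl(1-\frac1{\bar a}\Bigr)^2,\qquad \bar a=\max(1,a,\sqrt t).
\]
Up to normalization, this is the free energy of the spherical spin glass with ferromagnetic interaction \cite{ktj,bl}. It is locally Lipschitz.

\begin{lem}\label{l:psi}
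\begin{enumerate}
\item[(1)] $\Psi(x,x)=F(x)$ for $x\ge0$.
\item[(2)] $\Psi(a,t)\le F(2a-t)$ for all $a\in\R$ and $t\ge0$.
\item[(3)] If $a>\max(1,\sqrt t)$, then $2\partial_a\Psi(a,t)=(1-1/a)(1-t/a^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (1) and (3) are direct computations. For (2), note that $\Psi=0$ if $\bar a=1$. If $\bar a=\sqrt t$, then $\Psi\le0$, because $\bar a-1-\log\bar a\le(\bar a-1)^2/2$. If $\bar a=a$, put $x=2a-t$. Then $\Psi$ is the value at $z=a$ of
\[
z\mapsto\frac12(z-1-\log z)-\frac{2z-x}4\Bigl(1-\frac1z\Bigr)^2 .
\]
This function has derivative $(1-1/z)(x-z)/(2z^2)$. Its maximum over $z\ge1$ is therefore attained at $\max(1,x)$ and equals $F(x)$.
\end{proof}

For $f\in\{\phi,\hat\phi\}$, define the tilted integral
\[
Z_w(b)=\int\mathcal L_f(g,b)\,e^{pw\ip g\gamma^2/2}\,dg .
\]
If $S$ contains the support of $\theta$, then under $Q$ the columns outside $S$ have i.i.d.\ entries from $\nu$ and are independent of $(Y,X_S)$. By \eqref{norm}, for bounded $\|b\|$,
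\begin{equation}\label{mart}
\E_Q[Z_w(b)\mid Y,X_S]\le e^{o(p)}Z_w(b_S).
\end{equation}

\begin{lem}\label{l:free}
Fix $R',\epsilon>0$. For all large $n$, all $Y\in\mathcal G$, $\|b\|\le R'$ and $|w|\le1$,
\[
Q\Bigl\{\bigl|p^{-1}\log Z_w(b)-\Psi\bigl(\ip b\theta+w,\|b\|^2\bigr)\bigr|>\epsilon\Bigm|Y\Bigr\}\le C\exp(-c\epsilon^2p/R'^2),
\]
where $c,C>0$ depend only on $\nu$.
\end{lem}

\begin{proof}
As a function of $X$, $\log Z_w(b)$ is convex and $R'\sqrt p$-Lipschitz in Frobenius norm. Gaussian concentration, or Talagrand's inequality for convex Lipschitz functions of independent bounded variables \cite{blm}, gives the required concentration about the conditional mean. It remains to compute that mean up to $o(p)$. Put $a=\ip b\theta+w$ and $t=\|b\|^2$.

\emph{Step 1: Gaussian entries.} Following Lindeberg's method \cite{cha}, replace the $x_{ij}$ one at a time by $N(\mu_{ij},1)$ variables, where $\mu_{ij}=\sqrt{p/2}\,\phi(\gamma)_i\theta_j$. Define $\bar\mu_{ij}$ as in \eqref{small}, with $|b_j|+|\theta_j|$ in place of $|b_j|$. For $k\le3$, the $k$th derivative of $\log Z_w(b)$ in $x_{ij}$ is a cumulant of a variable bounded by $\bar\mu_{ij}$, so it is $O(\bar\mu_{ij}^k)$. The first two moments of the two laws differ by $O(\bar\mu_{ij}^2)$ and $O(\bar\mu_{ij})$, respectively. A Taylor expansion at $x_{ij}=0$ shows that each replacement costs $O(\bar\mu_{ij}^3)$. The total cost is $o(p)$ by \eqref{small}.

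\emph{Step 2: a spiked matrix.} Now $Xb=\sqrt{p/2}\,\ip b\theta\phi(\gamma)+\sqrt t\,G$ with $G\sim N(0,I_n)$. By Lemma \ref{l:ker}, the exponent in $Z_w(b)$ is
\[
\frac{pa}2\ip g\gamma^2-\frac{pt}4+\sqrt{pt/2}\,\ip{f(g)}G+O(\eta p).
\]
Let $W$ be a symmetric Gaussian matrix with independent centered entries on and above the diagonal, of variances $2/p$ and $1/p$, respectively. The field $(p/2)\sqrt t\,g^\top Wg$ has covariance $(pt/2)\ip g{g'}^2$. This differs from the covariance of $\sqrt{pt/2}\,\ip{f(g)}G$ by a function $\Delta(g,g')=O(\eta p)$.

Interpolate between the two fields. By Gaussian integration by parts, the derivative of the expected log-integral is, up to sign, the expected Gibbs average of $\{\Delta(g,g)-\Delta(g,g')\}/2$. Hence
\begin{equation}\label{goe}
\frac1p\E[\log Z_w(b)\mid Y]=\frac1p\E\log\int e^{pg^\top Bg/2}dg-\frac t4+o(1),\qquad B=a\gamma\gamma^\top+\sqrt t\,W .
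\end{equation}

\emph{Step 3: the spherical integral.} We use two published results. First, suppose that the spectral distributions of real symmetric matrices $B$ converge to a compactly supported $\mu$, that their extreme eigenvalues have finite limits, and that the largest tends to $z_0$. By \cite[Theorem 6]{gm},
\[
\frac1p\log\int e^{pg^\top Bg/2}dg\to\frac12\inf_{z>z_0}\Bigl\{z-1-\int\log(z-x)\,\mu(dx)\Bigr\}.
\]
Second, for our $B$ with $t>0$, the limit $\mu$ is the semicircle law of variance $t$. The extreme eigenvalues converge almost surely, and $z_0=a_0+t/a_0$ with $a_0=\max(a,\sqrt t)$ \cite{bgn}.

For $z=y+t/y$ with $y>\sqrt t$, the semicircle law satisfies $\int\log(z-x)\mu(dx)=\log y+t/(2y^2)$. The expression in braces then has derivative $(1-1/y)(1-t/y^2)$ in $y$. Its infimum is thus reached at $y=\bar a$, and the right side of \eqref{goe} tends to $\Psi(a,t)$. Expectations converge because $\|W\|$ is uniformly integrable. The normalized expectations are equi-Lipschitz in $(a,\sqrt t)$, so the convergence extends to $t=0$ and is uniform on compact sets.
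\end{proof}

\subsection{Proof of Theorem \ref{t:low}}

Fix $\ell_1\in[0,\ell]\setminus\{1\}$ such that
\[
\Delta:=\rho-F(\ell)+F(\ell_1)>0 .
\]
Put $\ell_2=\ell-\ell_1$ and $m_1=(1-1/\ell_1)_+$, with $m_1=0$ when $\ell_1=0$.

We use the block prior of sparse superposition codes \cite{jb}. Let $s'=s$ if $\ell_1=0$, and $s'=s-1$ otherwise. Choose $s'$ disjoint blocks of size $d=\lfloor(q-1)/s\rfloor$ in $\{2,\dots,q\}$. Then $s'\log d/p\to\rho$. Independently, draw $\gamma$ uniformly from the sphere and one uniform index $J_k$ from each block. With $e_j$ the standard basis vectors, set
\[
\theta(J)=\sqrt{\ell_1}\,e_1+\sqrt{\ell_2/s'}\sum_ke_{J_k}.
\]
In this subsection $P$ and $Q$ include this prior, and $f=\phi$. Call two parameter values $(\gamma,J)$ and $(\gamma',J')$ an \emph{$\varepsilon$-typical pair} if $J$ and $J'$ agree in at most $\varepsilon s'$ blocks and $|\ip\gamma{\gamma'}^2-m_1^2|\le\varepsilon$.

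\begin{lem}\label{l:post}
Fix $\varepsilon>0$. Under $Q$, the true parameter and a draw from the $Q$-posterior form an $\varepsilon$-typical pair with exponential probability.
\end{lem}

\begin{proof}
Let $\mathcal Z=d^{-s'}\sum_{J'}Z_0(\theta(J'))$. By \eqref{norm}, the marginal density of the data relative to $P_0$ is $e^{o(p)}\mathcal Z$. The posterior density relative to the prior is $e^{o(p)}\mathcal L_\phi(\gamma',\theta(J'))/\mathcal Z$.

Up to a factor $e^{o(p)}$, $Z_0(\sqrt{\ell_1}e_1)$ is also a probability density relative to $P_0$. Hence $\E_Q[Z_0(\sqrt{\ell_1}e_1)/\mathcal Z]\le e^{o(p)}$. Fix $\varepsilon_0>0$. Markov's inequality and Lemmas \ref{l:psi}(1) and \ref{l:free} give, with exponential probability,
\begin{equation}\label{den}
p^{-1}\log\mathcal Z\ge F(\ell_1)-\varepsilon_0 .
\end{equation}

For $A\subset\{1,\dots,s'\}$, put $\omega=|A|/s'$ and $\ell^\omega=\ell_1+\omega\ell_2$. Let $U_{A,w}$ be $d^{-s'}$ times the sum of $Z_w(\theta(J'))$ over those $J'$ that agree with $J$ exactly on $A$. Let
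\[
b_A=\sqrt{\ell_1}\,e_1+\sqrt{\ell_2/s'}\sum_{k\in A}e_{J_k},\qquad\text{so that}\qquad \ip{b_A}\theta=\|b_A\|^2=\ell^\omega .
\]
Condition on the true parameter, on $Y$ and on the columns indexed by $1,J_1,\dots,J_{s'}$. By \eqref{mart}, the conditional mean of $U_{A,w}$ is at most $e^{o(p)}d^{-|A|}Z_w(b_A)$. There are only $2^{s'}=e^{o(p)}$ sets $A$. Thus, for each fixed $|w|\le1$, Markov's inequality and Lemma \ref{l:free} give, with exponential probability,
\begin{equation}\label{num}
p^{-1}\log U_{A,w}\le\Psi(\ell^\omega+w,\ell^\omega)-\omega\rho+\varepsilon_0\qquad\text{for all }A .
\end{equation}

We have $2\partial_a\Psi(\ell_1,\ell_1)=m_1^2$. This follows from Lemma \ref{l:psi}(3) if $\ell_1>1$, and from the local vanishing of $\Psi$ if $\ell_1<1$. We can therefore choose $w_0\in(0,1)$, and then $\omega_0\in(0,\varepsilon)$, such that
\[
\Psi(\ell^\omega\pm w_0,\ell^\omega)\le F(\ell_1)\pm\frac{w_0m_1^2}2+\frac{w_0\varepsilon}4\qquad\text{for all }\omega\le\omega_0 .
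\]
Apply \eqref{num} with $w\in\{0,w_0,-w_0\}$.

By convexity, $F(\ell^\omega)-\omega\rho\le F(\ell_1)-\omega\Delta$. By \eqref{den} and \eqref{num}, the posterior mass of $\{\omega>\omega_0\}$ is at most $\exp\{p(2\varepsilon_0-\omega_0\Delta+o(1))\}$.

The posterior mass of $\{\omega\le\omega_0,\ \ip\gamma{\gamma'}^2>m_1^2+\varepsilon\}$ is at most
\[
e^{o(p)}\mathcal Z^{-1}e^{-pw_0(m_1^2+\varepsilon)/2}\sum_{A:\,\omega\le\omega_0}U_{A,w_0}\le\exp\{p(2\varepsilon_0-w_0\varepsilon/4+o(1))\}.
\]
Using $-w_0$ gives the same bound for $\{\omega\le\omega_0,\ \ip\gamma{\gamma'}^2<m_1^2-\varepsilon\}$. Taking $\varepsilon_0$ small completes the proof.
\end{proof}

\begin{lem}\label{l:rep}
Fix an integer $k\geq2$ and $\varepsilon>0$. Let $\mathcal S$ be a set of parameter values that depends measurably on $(X,Y)$ and on independent randomization. Suppose that, for large $n$ and $Y\in\mathcal G$, it contains no list of $k$ values all of whose pairs are $\varepsilon$-typical. Then $P\{(\gamma,J)\in\mathcal S\}\to0$.
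\end{lem}

\begin{proof}
Take $k$ conditionally independent draws from the $Q$-posterior. Each pair has the same law as the pair in Lemma \ref{l:post}. By Jensen's inequality,
\[
Q\{(\gamma,J)\in\mathcal S\}^k\le Q\{\text{all $k$ draws lie in }\mathcal S\}\le k^2e^{-cp}+3e^{-p}.
\]
Now apply Lemma \ref{l:kl}.
\end{proof}

Let $(\gamma^1,J^1),\dots,(\gamma^k,J^k)$ be pairwise $\varepsilon$-typical, and put $\theta^l=\theta(J^l)$. For any vector $\hat\theta$ and any unit vector $\hat\gamma$,
\begin{align*}
\frac1k\sum_l\|\hat\theta-\theta^l\|^2&\ge\frac1{2k^2}\sum_{l,l'}\|\theta^l-\theta^{l'}\|^2\ge(1-1/k)(1-\varepsilon)\ell_2,\\
\frac1k\sum_l\ip{\hat\gamma}{\gamma^l}^2&\le\Bigl\|\frac1k\sum_l\gamma^l\gamma^{l\top}\Bigr\|_F\le(m_1^2+\varepsilon+1/k)^{1/2}.
\end{align*}
For large $k$ and small $\varepsilon$, Lemma \ref{l:rep} therefore applies to each of the sets
\[
\{\err(\hat\beta)\le\ell_2-\epsilon/2\}\qquad\text{and}\qquad\{\ov(\hat\gamma)\ge m_1+\epsilon/2\}.
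\]
If $\ell<\ell_*$, take $\ell_1=0$. If $\ell>\ell_*$, take $\ell_1$ slightly larger than $\ell_e$. In both cases $\Delta>0$, and we can arrange $\ell_2\ge\ell-\ell_e-\epsilon/2$ and $m_1\le m+\epsilon/2$. The prior average of the probability in Theorem \ref{t:low} tends to zero, and hence so does its infimum. \qed

\subsection{Proof of Theorem \ref{t:up}}

By Lemma \ref{l:kl}, it suffices to prove the conclusions with exponential probability under $Q$. Take $f=\hat\phi$, so that $Z=Z_0$. Let $S$ be a set of size $s$ containing the support of $\theta$, and put $N(b)=\|b_{S^c}\|_0$.

\emph{Step 1: false selections.} A volume bound shows that at most $\{C(1+R/\delta)\}^s=e^{o(p)}$ points of $\mathcal B$ have any given support. Also, $\log\binom qk\le k\log(q/s)+s$ for $k\le s$. Hence
\begin{equation}\label{count}
\#\{b\in\mathcal B:N(b)=k\}\le\exp\{k\log(q/s)+o(p)\}\qquad(0\le k\le s).
\end{equation}
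By \eqref{mart}, Markov's inequality and \eqref{count}, with exponential probability,
\[
\log Z(b)\le\log Z(b_S)+N(b)\log(q/s)+\delta^2p\qquad\text{for all }b\in\mathcal B .
\]
Let $\bar b=\hat b_S$, which belongs to $\mathcal B$. Then
\begin{equation}\label{cmp}
\mathcal C(\bar b)\le\mathcal C(\hat b)\le\mathcal C(\bar b)+\delta^2p-\delta N(\hat b)\log(q/s)-\delta p\|\hat b_{S^c}\|^2 .
\end{equation}
In particular,
\begin{equation}\label{off}
N(\hat b)\log(q/s)\le\delta p,\qquad\|\hat b_{S^c}\|^2\le\delta .
\end{equation}

\emph{Step 2: the coefficients.} Only $e^{o(p)}$ points of $\mathcal B$ are supported in $S$. By Lemma \ref{l:free}, with exponential probability all of them satisfy
\[
\bigl|p^{-1}\log Z(b)-\Psi(\ip b\theta,\|b\|^2)\bigr|\le\delta^2 .
\]
Put $D=2\ip{\bar b}\theta-\|\bar b\|^2=\ell-\|\bar b-\theta\|^2$ and $\omega=\|\bar b\|_0/s$. Lemma \ref{l:psi}(2) and \eqref{cmp} give
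\begin{equation}\label{key}
p^{-1}\mathcal C(\hat b)\le F(D)+2\delta^2-\omega\,\frac{s\log(q/s)}p-\delta\|\bar b\|^2 .
\end{equation}
Since $\mathcal C(\hat b)\ge\mathcal C(0)=0$, either $D>1$ or $\|\bar b\|^2\le2\delta$. In both cases \eqref{off} yields $\err(\hat\beta)\le\ell+O(\sqrt\delta)$. This proves the theorem for $\ell<\ell_*$.

Let $\ell>\ell_*$. Rounding $\theta$ toward zero gives a point $\theta^\circ\in\mathcal B$ that is supported in $S$ and satisfies $\|\theta^\circ-\theta\|\le\delta$. By Lemma \ref{l:psi}(1), $p^{-1}\mathcal C(\theta^\circ)\ge F(\ell)-\rho-C\delta$ for large $n$, with $C$ independent of $\delta$. Thus \eqref{key} gives
\begin{equation}\label{gain}
F(D)-\omega\rho\ge F(\ell)-\rho-C'\delta .
\end{equation}
So $F(D)\ge F(\ell_e)-C'\delta$. Since $F'(\ell_e)>0$, we get $D\ge\ell_e-O(\delta)$. By \eqref{off}, $\err(\hat\beta)\le\ell-\ell_e+O(\delta)$.

\emph{Step 3: the projection.} Fix $\ell'\in(1,\ell_e)$ and $\kappa>2$ such that $(1-2/\kappa)(1-1/\ell')\ge m-\epsilon/4$. Put $a=\ip{\hat b}\theta$ and $t=\|\hat b\|^2$. For small $\delta$, Step 2 gives $2a-t\ge\ell'$. Hence $a>1/2$ and $a^2/t\ge2a-t\ge\ell'$.

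It follows that $(\kappa a,\kappa^2t)$ lies in a compact subset, independent of $\delta$, of the region in Lemma \ref{l:psi}(3). On this set $2\partial_a\Psi\ge m-\epsilon/4$. There is thus a $w\in(0,1)$, independent of $\delta$, for which
\[
\Psi(\kappa a-w,\kappa^2t)-\Psi(\kappa a,\kappa^2t)\le-\frac w2\Bigl(m-\frac\epsilon2\Bigr).
\]
By \eqref{count} and \eqref{off}, $\hat b$ belongs to a deterministic set of at most $e^{\delta p+o(p)}$ points. Apply Lemma \ref{l:free} to $Z_0(\kappa b)$ and $Z_{-w}(\kappa b)$ for each such point, with radius $\kappa R$ and tolerance $w\epsilon/32$. For small $\delta$, the union bound leaves exponential probability.

On the resulting event, the conditional probability given the data that $\ip{\hat g}\gamma^2<m-3\epsilon/4$ is at most
\[
e^{pw(m-3\epsilon/4)/2}\,\frac{Z_{-w}(\kappa\hat b)}{Z_0(\kappa\hat b)}\le e^{-pw\epsilon/16}.
\]
Finally, $\ov(\hat\gamma)=\ip{\hat g}\gamma^2+O(\eta)$ on $\mathcal G$. \qed

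\subsection{Proofs of Propositions \ref{p:bench} and \ref{p:flat}}

\emph{Proposition \ref{p:bench}(1).} Replace $dg$ by the point mass at $\gamma$, and $\hat\phi$ by $\phi$. In Lemma \ref{l:free} with $w=0$, the Gaussian field is then a single centered variable. The lemma thus holds with $\Psi(a,t)=(2a-t)/4$, and parts (1) and (2) of Lemma \ref{l:psi} hold with $F(x)=x/4$.

The part of Lemma \ref{l:post} concerning $J$ uses only these facts and the convexity of $F$. It yields the lower bound $\ell_2$ for every $\ell_2\le\ell$ with $\ell_2<4\rho$. For the upper bound, \eqref{key} and $\mathcal C(\hat b)\ge0$ give $D\ge-8\delta^2$, while \eqref{gain} gives $D\ge\ell-4\rho-O(\delta)$.

\emph{Proposition \ref{p:bench}(2).} For the lower bound, take $\ell_1=\ell$ in the proof of Theorem \ref{t:low}, so that $\beta$ is deterministic. For the upper bound with $\ell>1$, apply Step 3 above with $\hat b=\theta$ and with $\ell$ in place of $\ell_e$. \qed

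\medskip
\emph{Proposition \ref{p:flat}.} For $\ell<\ell_*$, the prior with $\ell_1=0$ is supported on $\Theta_=(\ell)$.

Let $\ell>\ell_*$. Equal magnitudes give $D\le\omega\ell$, so $F(D)\le\omega F(\ell)$ by convexity. Then \eqref{gain} implies $(1-\omega)(F(\ell)-\rho)\le C'\delta$, that is, $\omega\ge1-O(\delta)$. A second use of \eqref{gain} gives $D\ge\ell-O(\delta)$. Together with \eqref{off}, this bounds the error by $O(\delta)$ and the number of selection errors by $O(\delta s)$. Step 3 applies with $\ell$ in place of $\ell_e$. \qed

\subsection{Proof of Theorem \ref{t:test}}

Let $P^h$ be the law of $(\xi,X,Y)$ when $\beta_+=h/\sqrt M$. Under $P^0$, the column $\xi$ is independent of $(X,Y)\sim P$. For $\mu\in\R^n$, write $\nu_\mu=\bigotimes_i\nu_{\mu_i}$. Define $\tilde P^h$ by drawing $(X,Y)\sim P$ and then $\xi\sim\nu_{h\phi(\gamma)/\sqrt2}$.

\emph{Step 1: local approximation.} Put $a_i=h\xi_i/\sqrt M$, and use the notation of Lemma \ref{l:kl}. Under $P^0$,
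\begin{equation}\label{lan}
\log\frac{dP^h}{dP^0}=\frac h{\sqrt2}\ip{\phi^0}\xi-\sum_i\frac{\chi_i}2(e^{-a_i}-1+a_i)=\frac h{\sqrt2}\ip{\phi(\gamma)}\xi-\frac{h^2}4+o_P(1).
\end{equation}
Indeed, the sum has mean $h^2/4+o(1)$ and variance $O(\sum_iT_i^2/M^2)=o(1)$, and \eqref{phi0} handles the linear term.

We have $\|\phi(\gamma)\|_\infty\le K\sqrt{\tau/p}\to0$. Also $P(\mathcal G)\to1$ by Lemma \ref{l:kl}, so $\|\phi(\gamma)\|\to1$ in probability. Hence $\log(d\tilde P^h/dP^0)$ has the same expansion \eqref{lan}, and both log-likelihood ratios converge in law to $N(-h^2/4,h^2/2)$. The likelihood ratios and their limit have mean one, so the ratios are uniformly integrable. Their difference therefore tends to zero in $L^1(P^0)$.

The argument applies along any sequence of parameters. Thus $P^h$ and $\tilde P^h$ are uniformly close in total variation, and we may work with $\tilde P^h$.

\emph{Step 2: part (2).} Condition on $(X,Y,\hat g)$ with $Y\in\mathcal G$. Under $\tilde P^h$, the statistic $V$ is a sum of independent terms whose coefficients tend to zero uniformly. Its variance is $1+o(1)$, and its mean is $h\ip{\hat g}\gamma^2/\sqrt2+o(1)$ by Lemma \ref{l:ker}. The central limit theorem gives the level when $h=0$. Combined with Theorem \ref{t:up}, it gives the power when $h>0$.

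\emph{Step 3: part (1).} Use the prior from the proof of Theorem \ref{t:low}, and put $\sigma=hm_1/\sqrt2$. Let $L_*=e^{\sigma G-\sigma^2/2}$ with $G\sim N(0,1)$. Put $c_*=e^{\sigma z_\alpha-\sigma^2/2}$ and $\pi_*=\E(L_*-c_*)_+$. Then
\begin{equation}\label{np}
c_*\alpha+\pi_*=\Phi(\sigma-z_\alpha).
\end{equation}
For a test $\varphi(\xi,X,Y)\in[0,1]$, define its conditional size and power by
\[
A=\int\varphi\,d\nu^{\otimes n},\qquad B(\gamma)=\int\varphi\,d\nu_{h\phi(\gamma)/\sqrt2}.
\]
Fix $\epsilon>0$. We check that Lemma \ref{l:rep} applies to $\mathcal S=\{B(\gamma)>c_*A+\pi_*+\epsilon\}$.

Let $Y\in\mathcal G$, and take $k$ pairwise $\varepsilon$-typical parameter values. Put $\mu^l=h\phi(\gamma^l)/\sqrt2$, let $\bar\mu$ be their average, and let $\zeta=\varepsilon+\eta+1/k$. By Lemma \ref{l:ker},
\[
\|\bar\mu\|^2=\sigma^2+O(\zeta),\qquad \ip{\mu^l-\bar\mu}{\mu^{l'}-\bar\mu}=O(\zeta)\quad(l\ne l').
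\]
The same inner product is $O(1)$ for $l=l'$. All these constants depend only on $h$.

Let $L_l$ and $L_0$ be the densities of $\nu_{\mu^l}$ and $\nu_{\bar\mu}$ relative to $\nu^{\otimes n}$, and let $\bar L=k^{-1}\sum_{l=1}^kL_l$. Expectations below are under $\nu^{\otimes n}$. The Cauchy--Schwarz inequality and the expansion of $\Lambda$ give
\[
(\E|\bar L-L_0|)^2\le\E\frac{\bar L^2}{L_0}-1=\frac1{k^2}\sum_{l,l'}\exp\bigl\{\ip{\mu^l-\bar\mu}{\mu^{l'}-\bar\mu}+o(1)\bigr\}-1=O(\zeta)+o(1).
\]
Since $\|\bar\mu\|_\infty\to0$, the variable $\log L_0$ is asymptotically $N(-\|\bar\mu\|^2/2,\|\bar\mu\|^2)$. Moreover, $\E L_0^2$ is bounded. Hence $\E(L_0-c_*)_+=\pi_*+O(\sqrt\zeta)+o(1)$, and
\[
\frac1k\sum_lB(\gamma^l)-c_*A=\E\,\varphi(\bar L-c_*)\le\E(\bar L-c_*)_+\le\pi_*+O(\sqrt\zeta)+o(1).
\]
For large $k$ and small $\varepsilon$, the $k$ values cannot all lie in $\mathcal S$.

Lemma \ref{l:rep} now shows that $B(\gamma)\le c_*A+\pi_*+\epsilon$ with probability tending to one under the prior and $P$. The mean of $A$ is the average size, which is at most $\alpha+o(1)$. By \eqref{np} and Step 1, the average power is at most $\Phi(\sigma-z_\alpha)+\epsilon+o(1)$.

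Let $\epsilon\to0$. Taking $\ell_1=0$ for $\ell<\ell_*$, or letting $\ell_1\downarrow\ell_e$ for $\ell>\ell_*$, proves the first bound. Taking $\ell_1=\ell$ proves the bound for known $\beta$. \qed

\end{document}
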